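# Derivative-Free Deflation Method for Convex Constrained Monotone Equations with Few Outlying Singular Values and Application to Image Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract:** Krylov methods for linear systems are hardly slowed down by a few outlying eigenvalues. This paper proves a global counterpart for nonlinear equations. Let $V$ be monotone and $K$-Lipschitz on $\mathbb R^n$, with a zero in a closed convex set $A$ within distance $R$ of the starting point. Suppose that, at almost every point, all but $r$ singular values of the Jacobian lie in $[\mu,L]$. The singular vectors may change arbitrarily from point to point, and the outlying singular values may vanish. A deterministic derivative-free method then finds $x\in A$ with $\|V(x)\|\le\varepsilon$ in $(L/\mu)r^6$ evaluations of $V$, times a fixed power of $\log(3rK^2R/(\mu\varepsilon))$ and an absolute constant. For gradients, $L/\mu$ is replaced by its square root. The bound does not depend on $n$, and no continuity of the Jacobian is required. An application to image deblurring with denoisers of bounded degrees of freedom is given.

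**Keywords:** nonlinear monotone equations; derivative-free method; deflation; nonexpansive map; evaluation complexity

**MSC:** 47H05; 65H10; 90C56; 90C60

## 1. Preliminaries and Motivation

Throughout, $\mathbb R^n$ carries the Euclidean inner product and norm, and $P_A$ is the projection onto a nonempty closed convex set $A$. A map $V:\mathbb R^n\to\mathbb R^n$ is monotone and $K$-Lipschitz when
$$\langle V(x)-V(y),x-y\rangle\ge0,\qquad \|V(x)-V(y)\|\le K\|x-y\| \tag{1}$$
for all $x,y$. Its Jacobian $V'(x)$ then exists almost everywhere. We study the problem
$$V(x)=0,\qquad x\in A. \tag{2}$$
Cost is measured by the number of evaluations, in exact real arithmetic. All constants hidden in $O(\cdot)$ are absolute.

Awwal et al. [1] solve (2) by combining the hyperplane projection of Solodov and Svaiter [2] with a memoryless symmetric rank-one update. Their model of the inverse Jacobian is a multiple of the identity plus a rank-one matrix, rebuilt at every iterate. They prove convergence without a rate, and their iteration counts barely change with $n$. This raises a question. *Suppose that each Jacobian really is well conditioned apart from a term of low rank, which varies with the point. Can (2) then be solved to high accuracy at a small cost that does not depend on the dimension?*

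For linear systems, insensitivity to outliers is a basic property of conjugate gradients and GMRES [3,4]. The proofs use a polynomial that vanishes at the outlying eigenvalues, so they need one fixed matrix.

For nonlinear problems, the general dimension-free cost is of order $1/\varepsilon$ [5,6], and this is optimal without further assumptions [7]. Cutting-plane methods depend logarithmically on $\varepsilon$ but linearly on $n$ [8,9]. The spectral analyses of Broyden's method [10], of the recursive projection method [11] and of momentum methods for games [12] are local. The global quasi-Newton bounds of Jiang and Mokhtari [13] need a Lipschitz Jacobian, and their improvement over the extragradient method depends on $n$. In minimization, Liu et al. [14] exploit decaying Hessian spectra when the Hessian is Lipschitz. Zhang and Sra [15] obtain linear convergence for piecewise smooth functions with quadratic growth, at a cost that depends on the number of pieces. To my knowledge, none of these results answers the question.

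This paper answers it affirmatively. The contributions are as follows, with $\widetilde O$ hiding fixed powers of logarithms that do not involve $n$.

1. If a nonexpansive map has a fixed point within distance $R$, and almost every Jacobian has at most $r$ singular values above $1-\gamma$, then a residual $\varepsilon R$ is reached in $\widetilde O(r^3/\gamma)$ evaluations (Theorem 1).
2. If $V$ satisfies (1), and almost every Jacobian has at most $r$ singular values above $L$, then a resolvent with step about $1/(rL)$ is computed in $\widetilde O(r^2)$ evaluations (Theorem 2).
3. If (2) is solvable, $V$ satisfies (1), and almost every Jacobian has all but $r$ singular values in $[\mu,L]$, then $\widetilde O(r^6L/\mu)$ evaluations suffice. For gradients, $\widetilde O(r^6\sqrt{L/\mu})$ suffice (Theorem 3).

The proofs rest on a rigidity property of monotone maps. A bound on the number of degenerate directions *at each point* limits the dimension of any large simplex on whose vertices the first inequality in (1) is nearly an equality. The method is designed to produce such a simplex whenever it runs for too long.

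Section 2 presents the method for small singular values and its analysis. Section 3 treats large singular values and problem (2). Section 4 gives the application, and Section 5 concludes.

## 2. DFD Method with Its Convergence Results

It is convenient to begin with a fixed point problem.

**Assumption 1.** *The map $T:\mathbb R^n\to\mathbb R^n$ is nonexpansive and has a fixed point $\hat x$ with $\|\hat x-x_0\|\le R$. There are an integer $r\ge1$ and $\gamma\in(0,1]$ such that, for almost every $x$ with $\|x-x_0\|<3R$, at most $r$ singular values of $T'(x)$ exceed $1-\gamma$.*

After translating and scaling, we take $x_0=0$ and $R=1$. Given $\varepsilon\in(0,1)$, put $\nu=\varepsilon^2/25$. Let $m$ be the least positive integer with $m\ge3r\log(4em/\nu)$, and set
$$\lambda=\frac{20000(m+1)}{\gamma},\qquad \eta=\frac{\nu^2}{8\lambda}. \tag{3}$$
With $B$ the closed unit ball, define
$$T_1=(1-\nu)P_B\circ T,\qquad W=I-T_1. \tag{4}$$

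The map $W$ is $\nu$-strongly monotone and $2$-Lipschitz. Wherever both $T$ and $T_1$ are differentiable, $\|T_1'(x)u\|\le\|T'(x)u\|$. Hence, for almost every $x$ with $\|x\|<3$, we have $\langle W'(x)u,u\rangle\ge\gamma\|u\|^2$ on a subspace of codimension at most $r$. In other words, the symmetric part of $W'(x)$ has at most $r$ eigenvalues below $\gamma$.

For a subspace $S$, let $P$ and $Q$ denote the orthogonal projections onto $S$ and $S^\perp$.

**Definition 1.** *Let $a\in S^\perp$ with $\|a\|\le2$. A probe for $S$ with anchor $a$ is a pair $(p,v)$ such that*
$$\|p\|\le2,\qquad v=\frac{a-Qp}{\lambda},\qquad \|v-W(p)\|\le\eta. \tag{5}$$

A probe approximately solves the equation along $S$ and takes a proximal step along $S^\perp$. Treating a small subspace by a strong solver and its complement by fixed point iteration is an idea used by Shroff and Keller [11]. The new ingredient is the rule for enlarging $S$.

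**Algorithm 1: Derivative-free deflation method (DFD).**

> **Input:** The parameters above. Set $S_0=\{0\}$ and $k=0$.
>
> **Step 1:** Set $S=S_k$ and $a=0$.
>
> **Step 2:** Compute a probe $(p,v)$ for $S$ with anchor $a$. If $\|v\|\le\nu$, return $p$. Otherwise put $w=Qp$.
>
> **Step 3:** If $\|w\|\ge\|a\|/4$, *accept* the probe: set $(p_k,v_k):=(p,v)$ and $a:=-20\|w\|\,v/\|v\|$. Otherwise *reject* it and set $a:=2\|a\|\,w/\|w\|$, or $a:=2a$ if $w=0$.
>
> **Step 4:** If $\|a\|\le2$, go to Step 2.
>
> **Step 5:** Set $S_{k+1}=S_k+\operatorname{span}\{p_k\}$, increase $k$ by one and go to Step 1.

**Remark 1.** The first probe of a completed iteration is always accepted. From now on $(p_k,v_k)$ is the *last* probe accepted in iteration $k$, and $t_k=\operatorname{dist}(p_k,S_k)$. By (5), the acceptance test and $\|v_k\|>\nu$,
$$v_k\perp S_k,\qquad \lambda\|v_k\|\le5t_k,\qquad \lambda|\langle v_k,p_k\rangle|\le5t_k^2,\qquad \nu\le t_k\le2. \tag{6}$$

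**Remark 2.** The first nonzero anchor has norm at least $20\nu$, and Step 3 at least doubles the norm. Each iteration therefore uses $O(\log(1/\nu))$ probes.

The first lemma is the rigidity property. It is related to the classical fact that a nonexpansive map is nearly affine on the convex hull of points on which it is nearly isometric (see [16]).

**Lemma 1.** *Let $F:\mathbb R^n\to\mathbb R^n$ be monotone and Lipschitz. Let $y_0,\dots,y_m$ have pairwise distances at most $D$, and suppose that each $y_j$ with $j\ge1$ is at distance at least $t>0$ from the affine hull of $y_0,\dots,y_{j-1}$. Suppose that, almost everywhere in a neighborhood of their convex hull, the symmetric part of $F'$ has at most $r$ eigenvalues below $\gamma$. If $r,m\ge1$ and $m\ge3r\log(emD/t)$, then*
$$\mathcal E:=\max_{i,j}\,\langle F(y_i)-F(y_j),y_i-y_j\rangle\ \ge\ \frac{\gamma t^2}{45(m+1)}. \tag{7}$$

**Proof.** Let $\bar y$ be the mean of the $y_i$, and let $\Delta$ be the simplex with vertices $q_i=(y_i+\bar y)/2$. By Fubini's theorem, for almost every small translate of $\Delta$, the Jacobian exists and satisfies the hypothesis at almost every point of that translate. Since $\mathcal E$ is continuous under translation of the points, we may assume this for $\Delta$ itself. Let $x=\sum_{i=0}^m\beta_iq_i$ be uniformly distributed on $\Delta$, with barycentric coordinates $\beta_i$.

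*An upper bound.* We can write $x=\sum_i\alpha_iy_i$ with $\sum_i\alpha_i=1$ and $\alpha_i\ge1/(2m+2)$. The numbers $c_i=\langle F(x)-F(y_i),x-y_i\rangle$ are nonnegative, and
$$\sum_i\alpha_ic_i=\sum_i\alpha_i\langle F(y_i),y_i-x\rangle=\frac12\sum_{i,j}\alpha_i\alpha_j\langle F(y_i)-F(y_j),y_i-y_j\rangle\le\frac{\mathcal E}2 .$$
Consequently,
$$\mathcal E\ge\frac1{m+1}\sum_ic_i=\langle F(x),x-\bar y\rangle+\frac1{m+1}\sum_i\langle F(y_i),y_i-x\rangle .$$
Since $\mathbb Ex=\bar y$, the last sum has nonnegative expectation by monotonicity. Thus
$$\mathbb E\langle F(x),x-\bar y\rangle\le\mathcal E. \tag{8}$$

*Integration by parts.* Let $X$ have columns $q_j-q_0$, $1\le j\le m$. Put $\beta=(\beta_1,\dots,\beta_m)^T$ and
$$N=\operatorname{diag}(\beta)-\beta\beta^T,\qquad \Sigma=XNX^T.$$
On each facet of the standard simplex, $N$ annihilates the normal vector. Moreover $\sum_j\partial N_{ij}/\partial\beta_j=1-(m+1)\beta_i$. Apply the divergence theorem to the Lipschitz field $NX^TF(q_0+X\beta)$. With (8), this gives
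$$\mathbb E\operatorname{tr}\big(\Sigma F'(x)\big)=(m+1)\,\mathbb E\langle F(x),x-\bar y\rangle\le(m+1)\mathcal E. \tag{9}$$

*A lower bound.* The matrix $\Sigma$ is the covariance of the vertices $q_i$ under the weights $\beta_i$, so $\|\Sigma\|\le(D/2)^2$. The product of its $m$ nonzero eigenvalues is
$$\det(X^TX)\det N\ge(t/2)^{2m}\prod_{i=0}^m\beta_i .$$
The symmetric part of $F'(x)$ is positive semidefinite, so it dominates $\gamma(I-\Pi)$ for an orthogonal projection $\Pi$ of rank at most $r$. Hence $\operatorname{tr}(\Sigma F'(x))$ is at least $\gamma$ times the sum of the $m-r$ smallest nonzero eigenvalues of $\Sigma$. The arithmetic–geometric mean inequality yields
$$\operatorname{tr}\big(\Sigma F'(x)\big)\ge\gamma(m-r)\frac{t^2}4\Big[(t/D)^{2r}\prod_{i=0}^m\beta_i\Big]^{1/(m-r)}.$$
Now $\mathbb E\log\beta_i=-\sum_{j=1}^m1/j\ge-\log(em)$. By Jensen's inequality and $r+1\le2r$,
$$\mathbb E\operatorname{tr}\big(\Sigma F'(x)\big)\ge\frac{\gamma(m-r)t^2}{4em}\Big(\frac{emD}t\Big)^{-2r/(m-r)}.$$
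The assumption on $m$ gives $m-r\ge2m/3\ge2r\log(emD/t)$. The right side is therefore at least $\gamma t^2/(6e^2)\ge\gamma t^2/45$. Comparison with (9) proves (7). □

The next lemma explains Step 3. The rejected probes at the end of an iteration restrict points that the algorithm has not yet computed.

**Lemma 2.** *If iterations $i<j$ are completed and $t_j\le2t_i$, then*
$$-\langle v_i,p_j\rangle<20t_i\|v_i\|. \tag{10}$$

**Proof.** Suppose that (10) fails. Then the anchor formed at the last acceptance in iteration $i$ satisfies
$$\langle a,p_j\rangle\ge\|a\|^2,\qquad \|a\|\ge20t_i. \tag{11}$$
We show that every later anchor of iteration $i$ also satisfies (11).

Let $(p,v)$ be the probe at such an anchor, and let $w=Qp$. This probe is rejected, so $\|w\|<\|a\|/4$. By monotonicity of $W$ and (5),
$$\lambda\langle v-v_j,p-p_j\rangle\ge-8\lambda\eta=-\nu^2 .$$
Both $\lambda v=a-w$ and $v_j$ are orthogonal to $S_i$, so $p$ may be replaced by $w$ here. Rearranging gives
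$$\langle w,p_j\rangle\ge\langle a,p_j\rangle-\langle a,w\rangle+\|w\|^2+\lambda\langle v_j,w\rangle-\lambda\langle v_j,p_j\rangle-\nu^2 .$$
By (6), we have $\lambda\|v_j\|\le10t_i$, $\lambda\langle v_j,p_j\rangle\le20t_i^2$ and $\nu\le t_i$. Together with (11), these yield
$$\langle w,p_j\rangle\ge\Big(1-\frac14-\frac18-\frac{21}{400}\Big)\|a\|^2\ge\frac12\|a\|^2 .$$
Thus $w\ne0$, and the next anchor $a_+=2\|a\|w/\|w\|$ satisfies
$$\langle a_+,p_j\rangle\ge4\|a\|^2=\|a_+\|^2.$$
This proves the claim.

The last anchor of iteration $i$ has norm greater than $2$. For that anchor, (11) contradicts $\|p_j\|\le2$. □

It remains to compute probes. We use Vaidya's cutting-plane theorem [9] in the following form. Given $0<\delta\le\varrho$, a deterministic procedure proposes points $u\in\mathbb R^d$ and receives a vector $g\ne0$ for each. If one ball of radius $\delta$ inside $\{\|y\|\le2\varrho\}$ lies in all the half-spaces $\{y:\langle g,y-u\rangle\le0\}$, then the exchange lasts $O(d\log(2d\varrho/\delta))$ rounds.

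**Lemma 3.** *Let $G$ be $\sigma$-strongly monotone and $M$-Lipschitz on a $d$-dimensional Euclidean space, with a zero $u^*$ of norm at most $\varrho$. Let $0<\zeta\le M\varrho$. Suppose that $G$ can be evaluated on $\{\|u\|\le2\varrho\}$ with error at most $\sigma\zeta/(4M)$. Then a point of that ball with $\|G(u)\|\le2\zeta$ is found in $O(d\log(2dM^2\varrho/(\sigma\zeta)))$ evaluations.*

**Proof.** Run Vaidya's procedure with $\delta=\sigma\zeta/(8M^2)$. If $\|u\|>2\varrho$, answer $g=u$. Otherwise let $g$ be the computed value of $G(u)$, and stop if $\|g\|\le\zeta$.

If we evaluate and do not stop, then $s=\|u-u^*\|\ge\zeta/(2M)$, so the evaluation error is at most $\sigma s/2$. Hence $\langle g,u-u^*\rangle\ge\sigma s^2/2$ and $\|g\|\le2Ms$. It follows that $\langle g,u-u^*\rangle\ge\delta\|g\|$. Every half-space therefore contains the ball of radius $\delta$ about $u^*$. □

**Lemma 4.** *If $\dim S=d$, a probe can be computed with $O\big(\lambda(d+1)\log^2((d+1)\lambda/\eta)\big)$ evaluations of $T$ at points of norm at most $3$. Errors of size $c\nu\eta/\lambda$ in these evaluations are allowed, where $c>0$ is an absolute constant.*

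**Proof.** The map $G(p)=W(p)-(a-Qp)/\lambda$ is $\nu$-strongly monotone and $3$-Lipschitz. For $u\in S$ and $w\in S^\perp$, the equation $QG(u+w)=0$ reads
$$w=\frac{\lambda QT_1(u+w)+a}{\lambda+1}. \tag{12}$$
The right side is a contraction in $w$ with factor $\lambda/(\lambda+1)$, and its norm is at most $2$. Call its fixed point $w(u)$. If the evaluation errors are at most $\xi$, then $k$ iterations from $w=0$ approximate $w(u)$ within $2(\lambda/(\lambda+1))^k+\lambda\xi$.

Define $\widehat G:S\to S$ by
$$\widehat G(u)=G(u+w(u))=u-PT_1(u+w(u)).$$
For $p=u+w(u)$ and $p'=u'+w(u')$, we have
$$\langle\widehat G(u)-\widehat G(u'),u-u'\rangle=\langle G(p)-G(p'),p-p'\rangle\ge\nu\|u-u'\|^2.$$
By (12), $\|w(u)-w(u')\|\le\|Q(T_1p-T_1p')\|$. Since $T_1$ is nonexpansive, this implies $\|P(T_1p-T_1p')\|\le\|u-u'\|$. So $\widehat G$ is $2$-Lipschitz. Its zero has norm at most $1$.

Apply Lemma 3 to $\widehat G$ with $\zeta=\eta/4$, or take $u=0$ if $d=0$. Each evaluation needs $O(\lambda\log(1/\eta))$ iterations of (12). At the end we obtain a point $p$ with $\|G(p)\|\le\eta$. By (12), the exact zero of $G$ has norm at most $1+2/(\lambda+1)$, and $p$ lies within $\eta/\nu$ of it. Hence $\|p\|\le2$, and (5) holds. □

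**Theorem 1.** *Let Assumption 1 hold, let $\varepsilon\in(0,1)$, and put $\Lambda=3r/(\gamma\varepsilon)$. DFD returns a point $p$ with $\|p-x_0\|\le2R$ and $\|p-T(p)\|\le\varepsilon R$ after*
$$O\big(\gamma^{-1}r^3\log^8\Lambda\big)$$
*evaluations of $T$. All evaluation points lie within $3R$ of $x_0$. Evaluation errors of size $R\Lambda^{-C}$ are allowed, where $C$ is an absolute constant.*

**Proof.** We keep the normalization $x_0=0$, $R=1$. Fix $\tau\ge\nu$, and let $i<j$ be completed iterations with $t_i,t_j\in[\tau,2\tau)$. Since $p_i\in S_j$, we have $\langle v_j,p_i\rangle=0$. By (6) and Lemma 2,
$$\lambda\langle v_i-v_j,p_i-p_j\rangle\le5t_i^2+100t_i^2+5t_j^2\le440\tau^2 .$$
Using (5) and $8\lambda\eta\le\tau^2$, we obtain
$$\langle W(p_i)-W(p_j),p_i-p_j\rangle\le\frac{441\tau^2}\lambda<\frac{\gamma\tau^2}{45(m+1)}. \tag{13}$$

Each such $p_j$ is at distance at least $\tau$ from $S_j$, which contains the earlier points. If there were $m+1$ such iterations, (13) would contradict Lemma 1 with $F=W$, $t=\tau$ and $D=4$. Hence at most $m$ of the numbers $t_k$ lie in $[\tau,2\tau)$.

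Put $\ell=\log\Lambda$. The range $[\nu,2]$ is covered by $O(\ell)$ such intervals, and $m=O(r\ell)$. So DFD stops within $O(r\ell^2)$ iterations, which also bounds $\dim S$. Each iteration uses $O(\ell)$ probes. By Lemma 4, each probe costs $O(\gamma^{-1}r^2\ell^5)$ evaluations. This gives the stated count. The tolerance in Lemma 4 is at least $\Lambda^{-C}$ for a suitable $C$.

At termination, $\|W(p)\|\le2\nu$, so $\|p-P_BTp\|\le3\nu$. Since $\hat x\in B$,
$$\|Tp-P_BTp\|^2\le\|Tp-\hat x\|^2-\|P_BTp-\hat x\|^2\le\|p-\hat x\|^2-\|P_BTp-\hat x\|^2\le15\nu .$$
Therefore $\|p-Tp\|\le3\nu+\sqrt{15\nu}\le\varepsilon$. □

**Remark 3.** Linear iterations with preset coefficients, such as Halpern's, cannot achieve this. Let $T$ project onto a plane containing $x_0$ and rotate it by an angle $\varphi$, so that $r=2$ and $\gamma=1$. Such an iteration gives $x_k=q(T)x_0$ with $\deg q\le k$ and $q(1)=1$. Its residual is $|(1-z)q(z)|\,\|x_0\|$ at $z=e^{i\varphi}$. By Bernstein's inequality, this is at least $\|x_0\|/(k+1)$ for some $\varphi$.

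## 3. Large Singular Values and the Constrained Equation

We now return to problem (2).

**Assumption 2.** *The map $V$ satisfies (1), and (2) has a solution $\hat x$ with $\|\hat x-x_0\|\le R$. There are an integer $r\ge1$ and numbers $0<\mu\le L\le K$ such that, for almost every $x\in\mathbb R^n$, at most $r$ singular values of $V'(x)$ lie outside $[\mu,L]$.*

For $s>0$, write $J_s=(I+sV)^{-1}$. This map is firmly nonexpansive. Since $I+sV$ is bi-Lipschitz, $J_s'(y)=(I+sV'(J_sy))^{-1}$ for almost every $y$, and any property that holds for almost every Jacobian of $V$ holds for $V'(J_sy)$ at almost every $y$.

Let $m'$ be the least positive integer with $m'\ge3r\log(10em')$, so that $m'=O(r\log 3r)$. Put
$$\theta=\frac1{10^4(m'+1)},\qquad h=\frac\theta L. \tag{14}$$
The number $hK$ may be huge, so $J_h$ cannot be computed by simple iteration. We use a Galerkin method instead.

**Algorithm 2: Resolvent evaluation.**

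> **Input:** A point $b$ and numbers $0<\zeta\le\varrho$ with $h\|V(b)\|\le\varrho$. Put $G(u)=u+hV(b+u)$, $S_0=\{0\}$ and $k=0$.
>
> **Step 1:** Let $P_k$ be the projection onto $S_k$. Apply Lemma 3 to $P_kG$ on $S_k$ to find $u_k\in S_k$ with $\|P_kG(u_k)\|\le\theta\zeta$. For $k=0$, take $u_0=0$.
>
> **Step 2:** Put $g_k=(I-P_k)G(u_k)$. If $\|g_k\|\le\zeta$, return $b+u_k$.
>
> **Step 3:** Set $S_{k+1}=S_k+\operatorname{span}\{g_k\}$, increase $k$ by one and go to Step 1.

**Theorem 2.** *Let $V$ satisfy (1), and suppose that almost every Jacobian has at most $r$ singular values above $L$, where $r\ge1$ and $0<L\le K$. Algorithm 2 returns a point within $2\zeta$ of $J_h(b)$ after $O\big(r^2\log^5(3rK\varrho/(L\zeta))\big)$ evaluations of $V$.*

**Proof.** The map $G$ is $1$-strongly monotone and $M$-Lipschitz, with $M=1+hK$. The same is true of $P_kG$ on $S_k$, whose zero therefore has norm at most $\varrho$. Thus Lemma 3 applies, $\|u_k\|\le2\varrho$, and $\|g_k\|\le3M\varrho$. At termination $\|G(u_k)\|\le2\zeta$, which gives the accuracy claim.

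We apply Lemma 1 to $F=J_{1/L}$. Let $H=V'(x)/L$. On a subspace of codimension at most $r$ we have $\|Hu\|\le\|u\|$. For $u$ in that subspace and $z=u+Hu$,
$$\langle(I+H)^{-1}z,z\rangle=\|u\|^2+\langle Hu,u\rangle\ge\tfrac12\|z\|^2 .$$
So $F$ satisfies the hypothesis of Lemma 1 with $\gamma=1/2$.

Suppose that $m'+1$ completed iterations have $\|g_k\|\in[\tau,2\tau)$, where $\tau\ge\zeta$. For these iterations $\|G(u_k)\|\le3\tau$, so the points $u_k$ have pairwise distances at most $6\tau$. Define
$$y_k=b+u_k+\frac{g_k-u_k}\theta .$$
These points have pairwise distances at most $10\tau/\theta$. Also $y_k\in b+S_{k+1}$, and $y_k$ is at distance at least $\tau/\theta$ from $b+S_k$.

By Step 1, $y_k$ lies within $\zeta$ of $b+u_k+V(b+u_k)/L$. Hence $\|F(y_k)-b-u_k\|\le\tau$, and the values $F(y_k)$ have pairwise distances at most $8\tau$. Lemma 1 now gives
$$\frac{80\tau^2}\theta\ge\frac{\tau^2}{90\,\theta^2(m'+1)},$$
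which contradicts (14).

Let $\ell$ be the logarithm in the statement. Covering $[\zeta,3M\varrho]$ by dyadic intervals shows that there are $O(m'\ell)$ iterations. By Lemma 3, each costs $O(m'\ell^2)$ evaluations. Since $m'=O(r\ell)$, the result follows. □

We can now prove the main result.

**Theorem 3.** *Let Assumption 2 hold, let $0<\varepsilon\le KR$, and put $\ell=\log\big(3rK^2R/(\mu\varepsilon)\big)$. Given $r,\mu,L,K,R$ and the projection $P_A$, a deterministic method finds $x\in A$ with $\|V(x)\|\le\varepsilon$ using*
$$O\Big(\frac L\mu\,r^6\ell^{15}\Big) \tag{15}$$
*evaluations of $V$. If $K=L$, then $O((L/\mu)r^3\ell^{10})$ evaluations suffice. If $V$ is the gradient of a convex function, then $O(\sqrt{L/\mu}\,r^6\ell^{15})$ evaluations suffice.*

**Proof.** Put $J=J_{1/\mu}$ and $T=P_A\circ J$. This map is nonexpansive and fixes $\hat x$. For almost every $x$, monotonicity gives
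$$\|u+V'(x)u/\mu\|^2\ge\|u\|^2+\|V'(x)u\|^2/\mu^2\ge2\|u\|^2$$
on a subspace of codimension at most $r$. So at most $r$ singular values of $J'$ exceed $1/\sqrt2$. The same holds for $T'$, because $\|T'u\|\le\|J'u\|$ almost everywhere. Thus Assumption 1 holds with $\gamma=1/4$.

*Accuracy.* Apply Theorem 1 with accuracy $\varepsilon_1=(\varepsilon/(6KR))^2$. Let $p$ be its output, and return $x=P_Ap$. Since $Tp\in A$, we have $\|x-p\|\le\varepsilon_1R$. By firm nonexpansiveness of $J$,
$$\|p-Jp\|^2\le\|p-\hat x\|^2-\|Jp-\hat x\|^2\le\|p-\hat x\|^2-\|Tp-\hat x\|^2\le6\varepsilon_1R^2 .$$
Using $V(Jp)=\mu(p-Jp)$, we get
$$\|V(x)\|\le(\mu+K)\|p-Jp\|+K\|x-p\|\le6KR\sqrt{\varepsilon_1}=\varepsilon .$$

*Cost.* Theorem 1 requires $O(r^3\ell^8)$ values $J(b)$ with $\|b-\hat x\|\le4R$, each with error $Re^{-O(\ell)}$. The point $J(b)$ is the fixed point of
$$y\mapsto J_h\big(h\mu b+(1-h\mu)y\big), \tag{16}$$
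a contraction with factor $1-h\mu$. Starting from $b$, it is enough to make $O(\ell/(h\mu))=O(r\ell^2L/\mu)$ iterations, each with error $Re^{-O(\ell)}$. All arguments stay within $O(R)$ of $\hat x$. By Theorem 2, each iteration costs $O(r^2\ell^5)$ evaluations. Multiplying the three counts gives (15).

*The case $K=L$.* Use $h=1/(2L)$ in (16). Then $J_h(b')$ is the fixed point of the $\tfrac12$-contraction $y\mapsto b'-hV(y)$. Each value of $J$ therefore costs $O(\ell^2L/\mu)$ evaluations.

*The gradient case.* Keep $h$ from (14) and put $s=1/\mu-h>0$. The map
$$z\mapsto\frac{z-J_h(z)}h+\frac{z-b}s$$
is the gradient of a Moreau envelope plus a quadratic. That function is $(1/s)$-strongly convex, with condition number at most $\kappa=1/(h\mu)$. Its minimizer $z^*$ satisfies $J_h(z^*)=J(b)$ and $\|z^*-b\|\le4R$.

By [17, Proposition 4], Nesterov's method started at $b$, with gradient errors at most $\xi$, satisfies
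$$\|z_k-z^*\|\le4\sqrt\kappa\,\big(e^{-k/(2\sqrt\kappa)}\|b-z^*\|+s\xi\big).$$
Hence $O(\sqrt\kappa\,\ell)$ values of $J_h$, each with error $Re^{-O(\ell)}$, replace the iterations of (16). This gives the last bound. □

**Remark 4.** Assumption 2 does not provide a fixed subspace that could be deflated in advance. Take a locally finite family of disjoint balls and a dense sequence of unit vectors $u_j$. Let $\phi_j$ be $1$-Lipschitz, supported in the $j$th ball, with gradient $u_j$ near its center. Then $V(x)=x-\sum_j\phi_j(x)u_j$ is monotone, and almost every Jacobian is the identity plus a matrix of rank at most one. Yet every $u_j$ is a null vector of some Jacobian.

**Remark 5.** Large outliers with moving singular vectors arise in smoothing. Let $f_1,\dots,f_r$ have Hessians between $\mu I$ and $LI$, and let the differences $\nabla f_i-\nabla f_j$ be bounded. The Hessian of $\delta\log\sum_ie^{f_i/\delta}$ is a convex combination of their Hessians plus a positive semidefinite matrix of rank less than $r$. Theorem 3 uses only the gradient of the smoothed function, and its cost depends on $\delta$ only through logarithms.

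## 4. Application in Image Deblurring

Let $\Phi$ be a nonzero blurring matrix and $y$ the observed image. For a step $0<s\le2/\|\Phi\|^2$ and a nonexpansive denoiser $\mathcal D$, many recovery methods seek a solution of
$$x=\mathcal D\big(x-s\Phi^T(\Phi x-y)\big). \tag{17}$$
Define $T(z)=\mathcal D(z)-s\Phi^T(\Phi\mathcal D(z)-y)$.

**Corollary 1.** *Suppose that $T$ has a fixed point within distance $R$ of $z_0$. Suppose also that the Frobenius norm satisfies $\|\mathcal D'(z)\|_F^2\le f$ for almost every $z$ within $3R$ of $z_0$, where $f\ge1$. For $\varepsilon\in(0,1)$, a point with residual at most $\varepsilon R$ in (17) is found with $O(f^3\log^8(3f/\varepsilon))$ applications of $\mathcal D$, $\Phi$ and $\Phi^T$.*

**Proof.** The matrix $I-s\Phi^T\Phi$ has norm at most one. So $T$ is nonexpansive, and $\|T'\|_F^2\le f$ almost everywhere on the ball. At most $4f$ singular values of $T'$ exceed $1/2$ there. Apply Theorem 1, and let $z$ be its output. For $x=\mathcal D(z)$, the residual in (17) equals
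$$\|\mathcal D(z)-\mathcal D(Tz)\|\le\|z-Tz\|\le\varepsilon R.\qquad\square$$

If $\mathcal D$ is a proximal map, then $\|\mathcal D'\|_F^2\le\operatorname{tr}\mathcal D'$, and this trace is the usual number of degrees of freedom of the denoiser. For the model $\frac12\|\Phi x-y\|^2+\alpha\|x\|_1$ considered in [1], $\mathcal D$ is soft thresholding at level $s\alpha$. With $z_0=0$, one may then take $f=\max\{1,(3R/(s\alpha))^2\}$. The bound does not involve the conditioning of $\Phi$, and it depends on the number of pixels only through $f$.

## 5. Conclusions

For solvable Lipschitz monotone equations, $r$ singular values of each Jacobian may be left out of the condition number, at a price polynomial in $r$ and in logarithms. This holds globally, with convex constraints, and without any relation between the Jacobians at different points.

The factor $1/\gamma$ in Theorem 1 is already needed for contractions [7]. Some growth with $r$ is also needed, since $r=n$ imposes no restriction. The powers of $r$ and of the logarithm are not claimed to be optimal. The constants are large, and no claim of practical efficiency is made. It remains open whether the costs of the outliers and of the remaining spectrum can be made to add, as they do for conjugate gradients, instead of multiplying.

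## References

1. Awwal, A.M.; Ishaku, A.; Halilu, A.S.; Stanimirović, P.S.; Pakkaranang, N.; Panyanak, B. Descent derivative-free method involving symmetric rank-one update for solving convex constrained nonlinear monotone equations and application to image recovery. *Symmetry* **2022**, *14*, 2375.
2. Solodov, M.V.; Svaiter, B.F. A globally convergent inexact Newton method for systems of monotone equations. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*; Springer, 1998; pp. 355–369.
3. Axelsson, O.; Lindskog, G. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* **1986**, *48*, 499–523.
4. Campbell, S.L.; Ipsen, I.C.F.; Kelley, C.T.; Meyer, C.D. GMRES and the minimal polynomial. *BIT* **1996**, *36*, 664–675.
5. Lieder, F. On the convergence rate of the Halpern-iteration. *Optim. Lett.* **2021**, *15*, 405–418.
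6. Yoon, T.; Ryu, E.K. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.
7. Park, J.; Ryu, E.K. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, 2022.
8. Huang, Z.; Khachiyan, L.; Sikorski, K. Approximating fixed points of weakly contracting mappings. *J. Complexity* **1999**, *15*, 200–213.
9. Vaidya, P.M. A new algorithm for minimizing convex functions over convex sets. *Math. Program.* **1996**, *73*, 291–341.
10. Griewank, A. The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces. *SIAM J. Numer. Anal.* **1987**, *24*, 684–705.
11. Shroff, G.M.; Keller, H.B. Stabilization of unstable procedures: The recursive projection method. *SIAM J. Numer. Anal.* **1993**, *30*, 1099–1120.
12. Azizian, W.; Scieur, D.; Mitliagkas, I.; Lacoste-Julien, S.; Gidel, G. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.
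13. Jiang, R.; Mokhtari, A. Online learning guided quasi-Newton methods with global non-asymptotic convergence. arXiv:2410.02626, 2024.
14. Liu, Y.; Zhao, H.; Xu, Y.; Yue, P.; Fang, C. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv preprint, 2023.
15. Zhang, Z.; Sra, S. Linearly convergent algorithms for nonsmooth problems with unknown smooth pieces. arXiv preprint, 2025.
16. Bruck, R.E. On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces. *Israel J. Math.* **1981**, *38*, 304–314.
17. Schmidt, M.; Le Roux, N.; Bach, F. Convergence rates of inexact proximal-gradient methods for convex optimization. *NIPS*, 2011.
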